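# The Complexity of Interval-Solvable Dispatching with Multiple Vehicles

Claude

*Autonomous unpublished manuscript*

Erazo and Toriello showed that two classes of dispatch time functions always admit an optimal multi-vehicle schedule whose batches consist of consecutive orders: concave functions of the batch size, and the maximum of order-specific times. With one vehicle, this property yields a polynomial algorithm. We ask whether it does so with several identical vehicles, and find that it usually does not. For the same-day delivery function $a+b|S|+c\sqrt{|S|}$, with fixed rational $a,b,c\ge0$ and the fleet size in the input, makespan minimization is polynomial if $c=0$ and either $b=0$ or $a/b$ is an integer; it is strongly NP-hard in every other case. Thus $2+|S|$ is easy and $1+2|S|$ is hard. When the concave function is part of the input, two vehicles already make the problem NP-hard. For the maximum function, which models unbounded parallel batching and delivery on a half-line, the problem is solvable in $O(n^3)$ time for $n$ orders and two vehicles, NP-hard for every larger fixed fleet, and strongly NP-hard when the fleet size is in the input.

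*Key words:* submodular; machine scheduling; same-day delivery; computational complexity

## 1. Introduction

A dispatcher whose orders arrive over time must decide which orders travel together, when they leave, and which vehicle carries them. The first decision is much simpler if some optimal solution only batches orders that are consecutive in order of arrival. Erazo and Toriello (2024b) call a dispatch time function with this property *interval-solvable*, and show that two important classes of functions have it.

For one vehicle, the best interval solution can be found by dynamic programming (Erazo and Toriello 2024a). For several vehicles, Erazo and Toriello (2024b) instead solve an integer program with quadratically many batch variables per vehicle. Their hardness results rest on classical makespan scheduling, where the dispatch time is a sum of arbitrary job lengths, and cover neither class. Indeed, without release times both classes are trivial: one splits the orders evenly in the first, and sends a single batch in the second. This raises the question we study: *is integer programming needed for these functions, or is there a polynomial algorithm, as there is for one vehicle?*

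### 1.1. Problem Definition and Applications

An instance of the Multi-Vehicle Submodular Dispatching Problem (MSMD) has orders $N=\{1,\dots,n\}$, rational release times $r_i\ge0$, and $m$ identical vehicles. A solution partitions $N$ into batches and gives each batch a vehicle and a departure time. Batch $S$ cannot depart before $\max_{i\in S}r_i$, and it occupies its vehicle for $f(S)$ time units. The objective is the makespan, the time at which the last batch ends. We consider the two classes of Erazo and Toriello (2024b, Theorem 5).

- **Cardinality-based functions.** Here $f(S)=\varphi(|S|)$, where $\varphi(0)=0$ and the increments $\Delta(k)=\varphi(k+1)-\varphi(k)$ are non-negative and non-increasing. The main example is
$$f(S)=a+b|S|+c\sqrt{|S|},\qquad S\ne\varnothing, \tag{1}$$
used in the tactical design of same-day delivery (SDD) systems. The Atlanta case study of Stroh, Erera, and Toriello (2022) has $(a,b,c)=(10,1.5,24)$. With $c=0$, (1) describes serial batching of identical jobs with a setup time.

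- **Parallel batching.** Here $f(S)=\max_{i\in S}p_i$ with $p_i>0$; a constant setup time can be absorbed into the $p_i$. This models ovens of unbounded capacity. It also models deliveries along a half-line, with $p_i$ twice the distance to customer $i$.

### 1.2. Contributions and Organization

Our results are summarized in Table 1.

1. We classify every fixed function (1) with rational coefficients when $m$ is part of the input (Theorem 1). For affine functions with $b>0$, the boundary is whether the setup time is a multiple of the time per order.
2. When $\varphi$ is part of the input, we prove NP-hardness for every fixed $m\ge2$. We also give a $2^{O(\sqrt n)}$ algorithm for fixed $m$, whose exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH) (Theorem 2).
3. For parallel batching, we show that hardness begins at three vehicles (Theorems 3–5).

**Table 1. Complexity of MSMD. Coefficients $a,b,c$ are fixed non-negative rationals.**

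| Dispatch time | $m=2$ | Fixed $m\ge3$ | $m$ in the input |
|---|---|---|---|
| (1), $c=0$, and $b=0$ or $a/b\in\mathbb Z$ | polynomial | polynomial | polynomial |
| (1), $c=0$, $b>0$, $a/b\notin\mathbb Z$ | polynomial | polynomial | strongly NP-hard |
| (1), $c>0$ | not determined | not determined | strongly NP-hard; W[1]-hard in $m$ |
| $\varphi$ in the input | NP-hard; pseudo-polynomial | NP-hard; pseudo-polynomial | strongly NP-hard |
| $\max_{i\in S}p_i$ | $O(n^3)$ | NP-hard; pseudo-polynomial | strongly NP-hard |

Section 2 reviews related work and Section 3 collects preliminaries. Sections 4 and 5 treat the two classes, and Section 6 concludes. The longer reductions are in the appendices.

## 2. Literature Review

### 2.1. Same-Day Delivery

Stroh, Erera, and Toriello (2022) analyze dispatch times of the form (1) in a continuous model with a constant arrival rate. Erazo and Toriello (2024a,b) allow discrete orders with arbitrary release times, for one and several vehicles respectively. Archetti, Feillet, and Speranza (2015) give polynomial algorithms for routing with release dates on simple networks, including the half-line, with one vehicle or an unlimited fleet. Reyes, Erera, and Savelsbergh (2018) extend the half-line results to include deadlines. Section 5 addresses the makespan on a half-line with a limited fleet.

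### 2.2. Machine Scheduling

Serial batching of identical jobs on one machine is polynomial for many objectives (Baptiste 2000). The closest work to Section 4 is Cheng and Kovalyov (2000), on serial batching with deadlines on parallel machines. For identical jobs, they prove strong NP-completeness when machines have different speeds, give a dynamic program for fixed $m$, and give an $O(n\log n)$ algorithm for identical machines when the setup time equals the processing time. Our polynomial affine cases are modest extensions of theirs. Our main point is that the remaining affine cases are hard even on identical machines. Brucker et al. (1998) prove hardness with unit jobs and unit setups, but their jobs form groups that cannot share a batch.

For unbounded parallel batching with release times, the single-machine makespan is polynomial (Lee and Uzsoy 1999), and becomes strongly NP-hard with incompatible job families (Yuan et al. 2004). On parallel machines, Liu, Ng, and Cheng (2009) prove strong NP-hardness when jobs have both release dates and deadlines. They also give a polynomial-time approximation scheme for the maximum delivery completion time, which includes the makespan. Theorem 5 strengthens their hardness result to a single common deadline. We are not aware of an earlier polynomial algorithm for two machines, or of a hardness proof for the makespan alone.

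## 3. Model Formulation and Preliminaries

Orders are listed individually in the input. Our hardness results concern the question of whether the makespan can be at most a given rational $T$. *Strong* NP-hardness means that all numerators and denominators can be bounded by a polynomial in $n$.

For cardinality-based functions we use the standard device of reversing time. Give order $i$ the *deadline* $T-r_i$, and let $D(t)$ be the number of orders with deadline at most $t$. A *reversed schedule* gives each vehicle a sequence of non-overlapping batches from time 0 onward, each described only by its size and timing. It is *feasible* if, for every $t$, the batches that end by $t$ have total size at least $D(t)$.

**LEMMA 1.** *For cardinality-based $f$, makespan $T$ is achievable if and only if a feasible reversed schedule exists.*

*Proof:* The map $t\mapsto T-t$ turns departures after release times into completions before deadlines, so a schedule of makespan at most $T$ gives a feasible reversed schedule. Conversely, list the batches of a feasible reversed schedule by end time and fill them with orders by increasing deadline. Every order meets its deadline. Leaving surplus places empty only shortens batches, and we can reflect time again. ∎

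Any list of non-negative deadlines arises in this way, with $T$ the largest deadline. Removing idle time from a reversed schedule preserves feasibility.

We reduce from Vertex Cover, 3SAT, and the following problem.

**Equal-Sum Partition.** Given $m$ and positive integers $s_1,\dots,s_q$ with total $A=mB$, where $B$ is an integer, can they be split into $m$ sets of sum $B$?

For $m=2$ this is Partition, which is NP-hard (Garey and Johnson 1979) and, under ETH, has no algorithm running in $2^{o(q)}$ times a polynomial in the input length (Jansen, Land, and Land 2016). Adding $m-2$ items of size $B$ extends both facts to each fixed $m$. With $m$ in the input, the problem contains 3-Partition and is strongly NP-hard. With unary numbers, Bin Packing is W[1]-hard in the number of bins (Jansen et al. 2013); padding with unit items shows that Equal-Sum Partition is W[1]-hard in $m$.

## 4. Cardinality-Based Dispatch Times

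**THEOREM 1.** *Fix rationals $a,b,c\ge0$, let $f$ be given by (1), and let $m$ be part of the input. If $c=0$ and either $b=0$ or $a/b\in\mathbb Z$, MSMD is solvable in polynomial time. Otherwise it is strongly NP-hard.*

The theorem combines Propositions 1, 3 and 4 below.

### 4.1. Exact Algorithms

**PROPOSITION 1.** *If $c=0$ and either $b=0$ or $a/b\in\mathbb Z$, MSMD is solvable in time polynomial in the input length and $m$.*

*Proof:* If $b=0$, one batch at the last release time is optimal. Otherwise scale time so that $b=1$ and $a\in\mathbb Z$. Starting each batch as early as possible shows that the optimum has the form $r_i+ja+u$ with $1\le j,u\le n$. It therefore suffices to test each such $T$. Batches in an idle-free reversed schedule end at integer times, so we round the deadlines down.

Suppose the vehicles become available at integer times $x_1,\dots,x_m$, vehicle $v$ is available first, and $d$ is the earliest remaining deadline. We claim that if a feasible continuation exists, then one exists in which $v$ runs a batch from $x_v$ to exactly $d$.

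Take an idle-free feasible continuation. Some vehicle $w$ ends its first batch at a time $y\le d$. Suppose $v$ ends no batch by $d$. Let $v$ run one batch from $x_v$ to $y$, followed by the later batches of $w$. If $v$ had a first batch, ending at $z>d$, let $w$ run one batch from $x_w$ to $z$, followed by the later batches of $v$. The batch ending at $y$ gains $x_w-x_v$ places. The batch ending at $z>y$ loses the same number and remains nonempty. Feasibility is preserved.

We may thus assume that $v$ ends a batch by $d$; let $y'$ be the last such end time. Replace its batches up to $y'$ with a single batch from $x_v$ to $d$, gaining at least $d-y'$ places. Its next batch, if any, loses $d-y'$ places and keeps its end time, or is deleted if it has at most that many. No cumulative total at a time $t\ge d$ decreases, which proves the claim.

The test repeatedly gives the first available vehicle the $d-x_v-a$ most urgent remaining orders, or all of them if fewer remain. It rejects $T$ if $d-x_v-a<1$. ∎

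We may always assume $m\le n$, so this is a polynomial algorithm.

**PROPOSITION 2.** *Let $\varphi(1),\dots,\varphi(n)$ be given rationals, and let $\mathcal V$ be the set of all sums $\varphi(k_1)+\dots+\varphi(k_h)$ with $h\ge0$ and $k_1+\dots+k_h\le n$. MSMD is solvable in $|\mathcal V|^{m+1}$ times a polynomial in the input length. For fixed $m$, this is $2^{O(\sqrt n)}$ times a polynomial. It is also pseudo-polynomial for integer $\varphi$, and polynomial for (1) with $c=0$.*

*Proof:* The optimum lies in $\{r_i+x:i\in N,\ x\in\mathcal V\}$. For each candidate, sort the deadlines as $d_{(1)}\le\dots\le d_{(n)}$. A state consists of the number $\ell$ of orders served and the vehicle loads $x\in\mathcal V^m$. A transition adds a batch of size $k\le n-\ell$ to a vehicle $v$ with $x_v+\varphi(k)\le d_{(\ell+1)}$. Reaching $\ell=n$ gives a feasible reversed schedule. Conversely, an idle-free feasible schedule of total size $n$, with batches listed by end time, gives such a path.

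There are $2^{O(\sqrt n)}$ partitions of integers up to $n$, which bounds $|\mathcal V|$. Also $|\mathcal V|\le n\varphi(1)+1$ for integer $\varphi$, and $|\mathcal V|\le(n+1)^2$ for (1) with $c=0$. ∎

### 4.2. Affine Functions

Take $b=1$ and $c=0$. A vehicle that completes $j$ batches by time $d$ serves at most $\lfloor d-aj\rfloor$ orders. If $a$ is not an integer, one extra setup costs either $\lfloor a\rfloor$ or $\lceil a\rceil$ orders, depending on the fractional part of $d$. By choosing these fractional parts, an instance can test whether particular vehicles have made an extra dispatch. We use one such test for each edge of a graph.

**PROPOSITION 3.** *For fixed rationals $a,b>0$ with $a/b\notin\mathbb Z$, and $m$ in the input, MSMD with $f(S)=a+b|S|$ is strongly NP-hard.*

The proof is in Appendix A.1.

### 4.3. Functions with Curvature

Two batches of sizes $k-1$ and $k+1$ take less time than two of size $k$, by the amount $2\varphi(k)-\varphi(k-1)-\varphi(k+1)$. The next construction makes each of several such savings available to only one vehicle.

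Let $k_1,\dots,k_q\ge2$ be integers with maximum $K$. Define
$$\kappa_t=2\varphi(k_t)-\varphi(k_t-1)-\varphi(k_t+1),\qquad z_t=2\sum_{h\le t}\varphi(k_h),\qquad z_0=0.$$
Write $\kappa(I)=\sum_{t\in I}\kappa_t$ and $\Gamma=\kappa(\{1,\dots,q\})$. Given $\eta\ge0$ and $0\le\theta\le\Gamma$, create the following orders:

- for each $t$, $mk_t-1$ orders with a common deadline $d'_t\in[z_{t-1}+\varphi(k_t),\ z_{t-1}+\varphi(k_t)+\eta]$;
- for each $t$, $mk_t+1$ orders with a common deadline $d''_t\in[z_t,\ z_t+\eta]$;
- $m$ final orders with deadline $z_q+\varphi(1)-\theta$.

**LEMMA 2.** *If $\Gamma+\eta<\Delta(K+1)$, a feasible reversed schedule exists if and only if $\{1,\dots,q\}$ can be split into sets $I_1,\dots,I_m$ with $\kappa(I_v)\ge\theta$ for all $v$.*

The proof is in Appendix A.2.

**PROPOSITION 4.** *For fixed rationals $a,b\ge0$ and $c>0$, and $m$ in the input, MSMD with (1) is strongly NP-hard, and W[1]-hard with parameter $m$.*

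*Proof:* Given an instance of Equal-Sum Partition, set
$$y_t=16A^2s_t^{-2/3},\qquad k_t=\lceil y_t\rceil,\qquad \omega=\frac{c}{256A^3}.$$
Then $16A\le y_t\le k_t\le16A^2$. By the mean value theorem for second differences, $\kappa_t=(c/4)\xi_t^{-3/2}$ for some $\xi_t\in(y_t-1,y_t+2)$. Hence $\kappa_t/\omega=s_t(y_t/\xi_t)^{3/2}$. Since $y_t\ge16$, we have $|(y_t/\xi_t)^{3/2}-1|\le3/y_t$, so
$$\sum_t|\kappa_t/\omega-s_t|\le\tfrac{3}{16}<\tfrac14. \tag{2}$$
Take $\eta=\omega/4$. The hypothesis of Lemma 2 holds because
$$\Delta(K+1)\ge\frac{c}{2\sqrt{K+2}}\ge\frac{c}{10A}>\left(A+\tfrac12\right)\omega\ge\Gamma+\eta.$$
For any $\theta\in[(B-\frac12)\omega,(B-\frac14)\omega]$, (2) gives $\theta\le\Gamma$. By (2) and integrality, $\kappa(I)\ge\theta$ if and only if $\sum_{t\in I}s_t\ge B$. Lemma 2 therefore gives the required equivalence.

Each deadline, including the final one, may be chosen anywhere in an interval of length $\omega/4$. We compute its left endpoint to within $\omega/16$ and choose a multiple of $\omega/16$ in the interval. There are $O(mqA^2)$ orders, all numerators and denominators are polynomial in $A$, and $m$ is unchanged. ∎

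**THEOREM 2.** *Fix $m\ge2$, and let integer values $\varphi(1),\dots,\varphi(n)$ be part of the input. MSMD is NP-hard. It is solvable in $2^{O(\sqrt n)}$ times a polynomial in the input length, and under ETH the exponent cannot be improved to $o(\sqrt n)$.*

*Proof:* Proposition 2 gives the algorithm. Given an instance of Equal-Sum Partition, define $\varphi$ by $\varphi(0)=0$ and
$$\Delta(j)=2A+1-\sum_{1\le t\le\min\{j-1,q\}}s_t .$$
The increments are non-increasing and at least $A+1$. With $k_t=t+1$ we get $\kappa_t=\Delta(t)-\Delta(t+1)=s_t$ and $\Gamma=A$. Apply Lemma 2 with $\eta=0$ and $\theta=B$. The instance has $n=m(q^2+3q+1)$ orders, which gives both lower bounds. ∎

## 5. Parallel Batching

Let $f(S)=\max_{i\in S}p_i$. An order can travel for free with any other order that is released no earlier and is no shorter. After deleting such orders one at a time, we may assume $r_1<\dots<r_n$ and $p_1>\dots>p_n$. Let $J(s)=\max\{j:r_j\le s\}$.

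### 5.1. Two Vehicles

In *state* $(i,x)$, orders $i+1,\dots,n$ remain and the vehicles become available at times $x_1\le\dots\le x_m$. A *move* at time $s\ge\max\{x_1,r_{i+1}\}$ sends orders $i+1,\dots,J(s)$ on the first vehicle, which becomes available again at $s+p_{i+1}$. The move is *immediate* if $s=x_1$, and *waiting* if $s=r_j$ for some $j>i$.

**LEMMA 3.** *From any state with $i<n$, some optimal continuation begins with an immediate or a waiting move.*

*Proof:* In an optimal continuation, let the batch $S$ containing $i+1$ depart at time $s$. Transfer to $S$ all remaining orders released by $s$; its duration stays $p_{i+1}$. All other batches departing by $s$ become empty, and we delete them. If $S$ is not on the first vehicle, exchange the remaining schedules of the two vehicles; both are available by $s$. Finally, advance the departure of $S$ to $\max\{x_1,r_{J(s)}\}$. ∎

For fixed $m$ and integer data, enumerating states gives a pseudo-polynomial algorithm, because all times are at most $r_n+\sum_ip_i$. For $m=2$ we can do better: a waiting move erases one vehicle's history, and only one number remains to be compared.

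**THEOREM 3.** *With two vehicles, MSMD with $f(S)=\max_{i\in S}p_i$ is solvable with $O(n^3)$ arithmetic operations.*

*Proof:* Maintain lists $\mathcal L_0,\dots,\mathcal L_n$ of states, indexed by the number of orders served. Initially the only state is $(0,(0,0))$. For $i=0,\dots,n-1$, do the following.

1. Apply the immediate move to every state of $\mathcal L_i$ that has one, and store the result.
2. For each $j>i$, among the states of $\mathcal L_i$ with $x_1\le r_j$, choose one with smallest $x_2$, if there is any. Apply the waiting move at $r_j$ and store the result.

Return the smallest $x_2$ in $\mathcal L_n$.

The waiting move at $r_j$ produces availability times $x_2$ and $r_j+p_{i+1}$. Earlier availability cannot hurt, so the move retained in step 2 is at least as good as each discarded one. Correctness follows from Lemma 3 by induction.

Step 2 creates $O(n^2)$ states in total. Each of these, and the initial state, starts one chain of at most $n$ immediate moves. To locate $x_1$ among the release times, scan upward from $i$. These scans take $O(n)$ time along a chain, since an immediate move advances $i$ to $J(x_1)$. Step 2 then takes $O(n+|\mathcal L_i|)$ time by bucketing and prefix minima. The total is $O(n^3)$. ∎

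### 5.2. Three or More Vehicles

With three vehicles, two can accumulate delays while the third decides which of them is delayed next.

**THEOREM 4.** *For every fixed $m\ge3$, MSMD with $f(S)=\max_{i\in S}p_i$ is NP-hard.*

The proof is in Appendix B.1. It uses geometrically decreasing time scales; the pseudo-polynomial algorithm shows that large numbers are unavoidable unless P = NP. When the fleet can grow, small numbers suffice.

**THEOREM 5.** *With $m$ in the input, MSMD with $f(S)=\max_{i\in S}p_i$ is strongly NP-hard.*

The proof is in Appendix B.2.

## 6. Conclusions

Interval-solvability reduces the number of candidate batches, but it does not make multi-vehicle dispatching polynomial unless P = NP. With the fleet size in the input, the only tractable functions (1) are the constant ones and the affine ones whose setup time is a multiple of the time per order. In particular, the function of the Atlanta case study is strongly NP-hard, and remains so without its square-root term. For parallel batching, two vehicles are tractable and three are not.

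These results concern exact optimization with arbitrary release times. The reductions exploit small differences in completion times and do not preclude good approximations. We have not determined the complexity of a fixed function (1) with $c>0$ for a fixed $m\ge2$; Proposition 4 only rules out, unless FPT = W[1], a polynomial bound whose degree is independent of $m$. Equally spaced release times are another natural case that our reductions do not cover.

## References

Archetti C, Feillet D, Speranza MG, 2015 Complexity of routing problems with release dates. *European Journal of Operational Research* 247:797–803.

Baptiste P, 2000 Batching identical jobs. *Mathematical Methods of Operations Research* 52:355–367.

Brucker P, Kovalyov MY, Shafransky YM, Werner F, 1998 Batch scheduling with deadlines on parallel machines. *Annals of Operations Research* 83:23–40.

Cheng TCE, Kovalyov MY, 2000 Parallel machine batching and scheduling with deadlines. *Journal of Scheduling* 3:109–123.

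Erazo I, Toriello A, 2024a Optimizing the trade-off between batching and waiting: Subadditive dispatching. Preprint, Optimization Online.

Erazo I, Toriello A, 2024b Submodular dispatching with multiple vehicles. Preprint, Optimization Online. Published version: *INFORMS Journal on Computing*, doi:10.1287/ijoc.2024.0886.

Garey MR, Johnson DS, 1979 *Computers and Intractability* (W. H. Freeman).

Jansen K, Kratsch S, Marx D, Schlotter I, 2013 Bin packing with fixed number of bins revisited. *Journal of Computer and System Sciences* 79:39–49.

Jansen K, Land F, Land K, 2016 Bounding the running time of algorithms for scheduling and packing problems. *SIAM Journal on Discrete Mathematics* 30:343–366.

Lee CY, Uzsoy R, 1999 Minimizing makespan on a single batch processing machine with dynamic job arrivals. *International Journal of Production Research* 37:219–236.

Liu LL, Ng CT, Cheng TCE, 2009 Scheduling jobs with release dates on parallel batch processing machines. *Discrete Applied Mathematics* 157:1825–1830.

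Reyes D, Erera AL, Savelsbergh MWP, 2018 Complexity of routing problems with release dates and deadlines. *European Journal of Operational Research* 266:29–34.

Stroh AM, Erera AL, Toriello A, 2022 Tactical design of same-day delivery systems. *Management Science* 68:3444–3463.

Yuan JJ, Liu ZH, Ng CT, Cheng TCE, 2004 The unbounded single machine parallel batch scheduling problem with family jobs and release dates to minimize makespan. *Theoretical Computer Science* 320:199–212.

## Appendix A: Proofs for Cardinality-Based Dispatch Times

### A.1. Proof of Proposition 3

Scale time so that $b=1$, and write $a=P/Q$ with positive integers $P,Q$. Consider a graph with vertices $1,\dots,m$ and edges $e_1,\dots,e_q$, and an integer $k$ with $1\le k<m$. We ask for a vertex cover of size $k$. The instance has $m$ vehicles.

**Deadlines.** Let $R_0=2+qm$ and $R=R_0+Q$, and call $1,\dots,R$ *epochs*. For $1\le t\le q$ and $1\le u\le m$, let $\langle t,u\rangle$ denote epoch $2+(t-1)m+u$. Epochs after $R_0$ are *closing* epochs. Set $E=m\lceil a\rceil R$ and $\Lambda=2E$.

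The distinct deadlines are $d_i=\Lambda i+\psi_i$. Here $\psi_{\langle t,u\rangle}$ is the fractional part of $(t+1)a$ if $u\in e_t$, and of $(t+2)a$ otherwise. All other $\psi_i$ are zero, and $d_0=0$. We will specify the cumulative demands $D_i=D(d_i)$ below.

**Plans.** A *plan* gives each vehicle a set of epochs that it *uses*. Let $j_v(i)$ be the number of epochs up to $i$ that $v$ uses, and $\ell_v(i)$ the last of them, or 0 if there is none. Define
$$Y(i)=\sum_v\lfloor d_{\ell_v(i)}-a\,j_v(i)\rfloor,\qquad L(i)=\sum_v\ell_v(i).$$
Every plan satisfies
$$\Lambda L(i)-E\le Y(i)\le\Lambda L(i). \tag{3}$$

A feasible reversed schedule exists if and only if some plan has $Y(i)\ge D_i$ for all $i$. Indeed, given a schedule, let $v$ use $i$ if it ends a batch in $(d_{i-1},d_i]$. Its batches ending by $d_i$ number at least $j_v(i)$ and all end by $d_{\ell_v(i)}$, so their total size is at most its term in $Y(i)$.

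Conversely, suppose $v$ uses $i_1<i_2<\cdots$. Give its first $j$ batches total size $\lfloor d_{i_j}-aj\rfloor$. These totals are positive and strictly increasing because $\Lambda-1\ge a+1$, and batch $j$ ends by $d_{i_j}$.

**Reference plans.** For a set $W$ of $k$ vertices, the *reference plan* of $W$ is as follows. Vehicle $u$ uses epoch 2, the epochs $\langle t,u\rangle$ for all $t$, and all closing epochs. It also uses epoch 1 if $u\notin W$.

The values $L(i)$ of this plan do not depend on $W$; denote them by $L^*(i)$. They are positive and strictly increasing. At closing epochs, $Y(i)$ is also independent of $W$.

At epoch $\langle t,m\rangle$, vehicle $u$ has last used $\langle t,u\rangle$. It has used $t+1$ epochs if $u\in W$, and $t+2$ otherwise. Since $a\notin\mathbb Z$, our choice of $\psi$ gives
$$\lfloor d_{\langle t,u\rangle}-(t+1)a\rfloor-\lfloor d_{\langle t,u\rangle}-(t+2)a\rfloor=\begin{cases}\lfloor a\rfloor+1,&u\in e_t,\\ \lfloor a\rfloor,&u\notin e_t.\end{cases}$$
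Therefore
$$Y(\langle t,m\rangle)=Z_t+|W\cap e_t|,\qquad Z_t:=k\lfloor a\rfloor+\sum_u\lfloor d_{\langle t,u\rangle}-(t+2)a\rfloor. \tag{4}$$

**Demands.** Set $D_i=Z_t+1$ for $i=\langle t,m\rangle$. At closing epochs, let $D_i$ be the common value of $Y(i)$ in the reference plans. At all other epochs, set $D_i=\Lambda L^*(i)-E$.

For each $t$, some $W$ has $|W\cap e_t|=1$. So (3) gives, at every epoch,
$$\Lambda L^*(i)-E\le D_i\le\Lambda L^*(i). \tag{5}$$
The $D_i$ are thus positive, increasing integers. We create $D_i-D_{i-1}$ orders with deadline $d_i$, where $D_0=0$. The instance has $n\le\Lambda mR$ orders, and its deadlines are polynomially bounded multiples of $1/Q$.

By (3) and (4), the reference plan of $W$ meets all demands exactly when $W$ is a vertex cover. It remains to show that every plan meeting the demands is a reference plan, up to relabeling vehicles. Fix such a plan. From (3), (5) and $E<\Lambda$,
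$$L(i)\ge L^*(i)\quad\text{for all }i. \tag{6}$$

**Step 1: there are no extra dispatches.** At a closing epoch $L^*(i)=mi$, so (6) forces every vehicle to use it. A vehicle with $j_v(R_0)=j$ contributes
$$\sum_{s=1}^{Q}\bigl(\Lambda(R_0+s)+\lfloor-a(j+s)\rfloor\bigr)$$
to the sum of $Y$ over the closing epochs. As in Hermite's identity, this expression is linear in $j$: increasing $j$ by one replaces $\lfloor-a(j+1)\rfloor$ with $\lfloor-a(j+1+Q)\rfloor$, lowering it by exactly $P$. Reference plans meet the closing demands with equality. Hence $\sum_vj_v(R_0)\le H$, where $H=2m-k+qm$ is the value of this sum in a reference plan.

**Step 2: each epoch is used the intended number of times.** List the epochs up to $R_0$, each as often as it is used, as $x_1\le x_2\le\cdots$. Let $h(i)$ count the entries that are at most $i$. Put $x_h=0$ for $h\le0$, and let $\Sigma(h)=x_h+\dots+x_{h-m+1}$. Define $x^*_h$, $h^*(i)$ and $\Sigma^*(h)$ in the same way for a reference plan.

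The nonzero $\ell_v(i)$ occupy distinct positions in the list. In a reference plan, the $\ell_v(i)$ are precisely the $m$ most recent entries, padded with zeros. Thus, for $i\le R_0$,
$$L(i)\le\Sigma(h(i)),\qquad L^*(i)=\Sigma^*(h^*(i)). \tag{7}$$
No epoch is listed more than $m$ times, so $\Sigma^*$ is strictly increasing on $0,\dots,H$.

We first show that $h(i)\ge h^*(i)$ for all $i\le R_0$. Otherwise let $i$ be the first failure, and take $1\le h\le h(i)$. If $x_h^*<i$, minimality of $i$ gives $x_h\le x_h^*$. If $x_h^*\ge i$, the same holds because $x_h\le i$. Then
$$L(i)\le\Sigma^*(h(i))<\Sigma^*(h^*(i))=L^*(i),$$
contradicting (6). With Step 1, it follows that both lists have length $H$ and that $x_h\le x_h^*$ for all $h$.

We now descend from $i=R_0$, where $h(i)=h^*(i)$. Whenever this equality holds, (6) and (7) give
$$L^*(i)\le L(i)\le\Sigma(h(i))\le\Sigma^*(h^*(i))=L^*(i).$$
So $L(i)=L^*(i)$, and the two lists agree in the last $m$ positions up to $h(i)$. These include every position with $x_h^*=i$. At positions with $x_h^*<i$ we have $x_h<i$. Hence $h(i-1)=h^*(i-1)$. By induction, the lists coincide and $L(i)=L^*(i)$ for all $i\le R_0$.

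**Step 3: the vehicles follow a reference plan.** By Step 2, exactly $m-k$ vehicles use epoch 1, all use epoch 2, and exactly one uses each epoch $i=\langle t,u\rangle$. The previous epoch of that vehicle is $i-(L(i)-L(i-1))$. This is the same as in a reference plan: epoch 2 if $t=1$, and $\langle t-1,u\rangle$ otherwise.

Hence distinct vehicles use $\langle1,1\rangle,\dots,\langle1,m\rangle$. Label them $1,\dots,m$. Vehicle $u$ then uses $\langle t,u\rangle$ for every $t$, and the plan is the reference plan of the set $W$ of vehicles that skip epoch 1. By (4), $W$ is a vertex cover of size $k$. ∎

### A.2. Proof of Lemma 2

Since $\theta+\eta<\Delta(K+1)\le\varphi(1)$, the deadlines satisfy $d'_1<d''_1<\dots<d'_q<d''_q$, and the final deadline is larger still.

Suppose the sets $I_v$ exist. In stage $t$, the vehicle $v$ with $t\in I_v$ runs batches of sizes $k_t-1$ and $k_t+1$, and every other vehicle runs two batches of size $k_t$. Each vehicle begins the stage by $z_{t-1}$. The first batches serve $mk_t-1$ orders by $d'_t$, and the second batches serve $mk_t+1$ more by $d''_t$. Vehicle $v$ finishes the last stage at $z_q-\kappa(I_v)\le z_q-\theta$, in time to serve one final order.

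Conversely, take a feasible reversed schedule and put $d''_0=0$. We prove by induction on $t$ that there are disjoint sets $I_v\subseteq\{1,\dots,t\}$ with the following property: the batches of $v$ ending by $d''_t$ have total size exactly $2(k_1+\dots+k_t)$ and total duration at least $z_t-\kappa(I_v)$. This is trivial for $t=0$.

Assume it for $t-1$ and write $k=k_t$. Let $u_v$ and $w_v$ be the total sizes of the batches of $v$ ending in $(d''_{t-1},d'_t]$ and in $(d'_t,d''_t]$. Subadditivity of $\varphi$ gives
$$\varphi(u_v)\le\varphi(k)+\kappa(I_v)+\eta,\qquad \varphi(u_v)+\varphi(w_v)\le2\varphi(k)+\kappa(I_v)+\eta .$$
Moreover, $\kappa(I_v)+\kappa_t+\eta\le\Gamma+\eta<\Delta(k+1)\le\Delta(k)$. The first inequality therefore forces $u_v\le k$. Feasibility requires $\sum_vu_v\ge mk-1$, so all $u_v$ equal $k$, except that one may equal $k-1$.

If $u_v=k$, the second inequality forces $w_v\le k$. If $u_v=k-1$, it gives
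$$\varphi(w_v)\le\varphi(k+1)+\kappa_t+\kappa(I_v)+\eta<\varphi(k+2),$$
so $w_v\le k+1$. Feasibility requires $\sum_v(u_v+w_v)\ge2mk$, so all these bounds on $w_v$ are attained. The new batches of a vehicle take at least $2\varphi(k)$, or at least $2\varphi(k)-\kappa_t$ for the exceptional vehicle. Add $t$ to the set of that vehicle, if there is one. This completes the induction.

Finally, if $v$ serves $u$ orders between $d''_q$ and the final deadline, then $\varphi(u)\le\varphi(1)-\theta+\kappa(I_v)<\varphi(2)$. So every vehicle serves exactly one of the $m$ final orders, and $\kappa(I_v)\ge\theta$. Unassigned indices can be added to any set. ∎

## Appendix B: Proofs for Parallel Batching

Time runs forward in this appendix. In a schedule of makespan at most $T$, the batch containing order $i$ departs in the *window* $[r_i,T-p_i]$. Orders with disjoint windows are in different batches.

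### B.1. Proof of Theorem 4

We reduce from Partition, with $s_1+\dots+s_q=2B$. We take $T=0$ and use negative release times; a translation makes them non-negative. First let $m=3$, and set $\lambda_t=4B\cdot100^{q+1-t}$ for $t=1,\dots,q+1$.

There are two *initial* orders, with $(r,p)=(-20\lambda_1,15\lambda_1)$ and $(-14\lambda_1,13\lambda_1)$. *Round* $t\le q$ has the six orders below, where $\lambda=\lambda_t$, $\mu=\lambda_{t+1}=\lambda/100$ and $s=s_t\le\mu/2$.

| Order | Release time | Duration | Latest departure |
|---|---|---|---|
| $o_1$ | $-8\lambda$ | $6\lambda-8\mu$ | $-6\lambda+8\mu$ |
| $o_2$ | $-6\lambda$ | $5\lambda-5\mu$ | $-5\lambda+5\mu$ |
| $o_3$ | $-5\lambda$ | $3\lambda+3\mu+s$ | $-3\lambda-3\mu-s$ |
| $o_4$ | $-2\lambda$ | $2\lambda-8\mu$ | $-2\lambda+8\mu$ |
| $o_5$ | $-2\lambda+3\mu$ | $\lambda-\mu+s$ | $-\lambda+\mu-s$ |
| $o_6$ | $-\lambda$ | $\lambda-\mu$ | $-\lambda+\mu$ |

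Round $q+1$ has three orders, released at $-8\lambda_{q+1}$, $-5\lambda_{q+1}+B$ and $-\lambda_{q+1}+B$, each with $p=-r$. All numbers have $O(q+\log B)$ bits. The initial windows precede round 1, and all windows of a round precede those of the next. No batch mixes rounds.

**A partition gives a schedule.** Call the vehicles 0, 1 and 2, and send the initial orders on vehicles 1 and 2 at their release times. We maintain that before round $t$ the vehicles are available at
$$-8\lambda_t,\qquad-5\lambda_t+\alpha,\qquad-\lambda_t+\beta,$$
where $\alpha$ and $\beta$ are the sums of the two sides of the partition restricted to $s_1,\dots,s_{t-1}$. With every batch leaving as early as possible, use one of the following options.

| Option | Vehicle 0 | Vehicle 1 | Vehicle 2 | End times |
|---|---|---|---|---|
| Add $s$ to $\alpha$ | $\{o_1,o_2\}$ | $\{o_3\},\{o_4,o_5\}$ | $\{o_6\}$ | $-8\mu,\ -5\mu+\alpha+s,\ -\mu+\beta$ |
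| Add $s$ to $\beta$ | $\{o_1\},\{o_4\}$ | $\{o_2,o_3\}$ | $\{o_5,o_6\}$ | $-8\mu,\ -5\mu+\alpha,\ -\mu+\beta+s$ |

At the end $\alpha=\beta=B$, so the last three orders leave at their release times.

**A schedule gives a partition.** The initial orders have disjoint windows and are both in progress at time $-10\lambda_1$. Call their vehicles 1 and 2, respectively, and the other vehicle 0. We prove the following by induction on $t$: the numbers $s_1,\dots,s_{t-1}$ can be split into sums $\alpha,\beta$ so that vehicles 1 and 2 finish their batches preceding round $t$ no earlier than $-5\lambda_t+\alpha$ and $-\lambda_t+\beta$. This holds for $t=1$.

In round $t\le q$, orders $o_1,o_3,o_4,o_6$ have disjoint windows, in this order. Vehicle 2 is available too late for $o_1,\dots,o_4$, and vehicle 1 too late for $o_1$. So vehicle 0 takes $o_1$ and is busy until at least $-2\lambda-8\mu$. Consequently vehicle 1 takes $o_3$.

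*Case 1: $o_1$ departs at or after $-6\lambda$.* Vehicle 0 is then busy until at least $-8\mu$. Vehicle 1 must take $o_4$ after $o_3$, and finishes no earlier than
$$-5\lambda+\alpha+(3\lambda+3\mu+s)+(2\lambda-8\mu)=-5\mu+\alpha+s.$$
Only vehicle 2 can take $o_6$, and it finishes no earlier than $-\mu+\beta$. Add $s$ to $\alpha$.

*Case 2: $o_1$ departs before $-6\lambda$.* Order $o_2$ has not yet been released, so it goes on vehicle 1. That vehicle is then busy from time $-5\lambda+5\mu$ or earlier until at least $-5\mu+\alpha$. So vehicle 0 takes $o_4$ and is busy until at least $-8\mu$. Vehicle 2 takes $o_6$ and is busy until at least $-\mu+\beta$.

Vehicle 1 cannot take $o_5$. Nor can vehicle 0 take it in a batch before or after that of $o_4$, since the second of the two batches would miss its window. If $o_5$ shares a batch with $o_4$, that batch ends no earlier than $-2\lambda+3\mu+(2\lambda-8\mu)=-5\mu$. All three vehicles are then busy until at least $-5\mu$, whereas the first order of round $t+1$ must depart before $-5\mu$. Thus vehicle 2 takes $o_5$ and finishes no earlier than $-\mu+\beta+s$. Add $s$ to $\beta$. This completes the induction.

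The orders of round $q+1$ depart at three distinct times and all end at 0, so they need different vehicles. Vehicle 2 can only take the third, giving $\beta\le B$. Vehicle 1 cannot take the first, so it takes the second, giving $\alpha\le B$. Since $\alpha+\beta=2B$, we have a partition.

For $m>3$, add orders with $r=-20\lambda_1-j$ and $p=-r$ for $j=1,\dots,m-3$. Each travels alone and occupies its own vehicle throughout, leaving three vehicles for the instance above. ∎

### B.2. Proof of Theorem 5

Take a 3SAT formula with $q$ clauses of three literals each, and let $m=3q$. Number the literal occurrences $1,\dots,m$ so that the occurrences of each variable form a consecutive *block*, with negated occurrences first. Let $\gamma(k)$ be the index of the clause containing occurrence $k$. Set $(\alpha_k,\beta_k)=(3,2)$ if occurrence $k$ is negated, and $(2,3)$ otherwise. Define
$$\Lambda=20q,\qquad H_\gamma=(m+2)\Lambda+10\gamma,\qquad T=H_q+10.$$
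There are three kinds of orders.

- For each $k$, a *main* order $M_k$ with release time $k\Lambda$ and duration $H_{\gamma(k)}-k\Lambda$.
- For each $k$ that is not first in its block, a *link* order $E_k$ with release time $(k-1)\Lambda+\alpha_{k-1}$ and duration $H_{\gamma(k)}-k\Lambda+\beta_k$.
- For each clause $\gamma$ and each $e\in\{2,3,4\}$, a *check* order with release time $H_\gamma+e$ and duration $T-H_\gamma-e$.

All numbers are $O(q^2)$.

**A satisfying assignment gives a schedule.** Vehicle $k$ carries $M_k$.

If the variable of occurrence $k$ is true, the vehicle departs at $k\Lambda+\alpha_k$ and also carries $E_{k+1}$, if that order exists. Since $\Lambda>10(q-1)+3$, order $E_{k+1}$ is shorter than $M_k$, and the vehicle returns at $H_{\gamma(k)}+\alpha_k$.

If the variable is false, the vehicle departs at $k\Lambda$ and also carries $E_k$, if that order exists. It returns by $H_{\gamma(k)}+\beta_k$.

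Every link order is served. Each vehicle $k$ returns by $H_{\gamma(k)}+3$, and by $H_{\gamma(k)}+2$ if its literal is true. The three vehicles of each clause can therefore serve its three check orders.

**A schedule gives a satisfying assignment.** The window of $M_k$ lies in $[k\Lambda,k\Lambda+10q]$. The main orders are thus in $m$ different batches, all in progress at time $(m+1)\Lambda$. Each vehicle has exactly one of them; let vehicle $k$ carry $M_k$, and write the end time of that batch as $H_{\gamma(k)}+\delta_k$, where $\delta_k\ge0$.

The batch of $E_k$ departs in $[(k-1)\Lambda+\alpha_{k-1},\,k\Lambda+10q]$ and ends after $H_{\gamma(k)}-\Lambda>(m+1)\Lambda$. It too is in progress at time $(m+1)\Lambda$, so it is the batch of $M_{k-1}$ or of $M_k$.

Set $x_k=1$ if $M_k$ departs at or after $k\Lambda+\alpha_k$, and $x_k=0$ otherwise. If $x_{k-1}=0$, then $E_k$ must travel with $M_k$. Hence
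$$\delta_k\ge\alpha_kx_k+\beta_k(1-x_{k-1}), \tag{8}$$
where the last term is omitted if $k$ is first in its block.

The $m$ check orders depart at distinct times and all end at $T$, so each vehicle takes exactly one, after its main batch. Vehicle $k$ can only take a check order of a clause $\gamma\ge\gamma(k)$. Each clause has three vehicles and three check orders, so summing the clause indices shows that $\gamma=\gamma(k)$ for every vehicle. Therefore $\delta_k\le4$ for all $k$, and each clause has an occurrence with $\delta_k\le2$. Call such occurrences *good*.

Since $\alpha_k+\beta_k=5$, (8) shows that $x$ is non-increasing within each block. Suppose a block has a good negated occurrence $k$ and a good unnegated occurrence $l$. Then $k\le l-1$. Because $\alpha_k=\beta_l=3$, (8) gives $x_k=0$ and $x_{l-1}=1$, a contradiction. We can therefore make all good literals true simultaneously, and this satisfies every clause. ∎
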